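\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\env}{env}

\begin{document}

\title{Worst-Case Queueing Delay in Overloaded Networks with Arbitrary Time-Varying Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study link rate control in fluid networks whose arrivals vary arbitrarily in time and may exceed capacity by any amount. For every acyclic single-commodity network with fixed capacities, we construct a centralized online policy whose worst-case packet delay is within a factor $O(L^2m^3\log m)$ of that of the best schedule that knows all arrivals in advance, up to an arbitrarily small additive constant. Here $m$ is the number of capacitated links and egress nodes, and $L$ is the largest number of them on a route. The policy uses no extra capacity and drops no packets, and the factor is independent of the capacities and of the duration of the overload. For single-hop networks with unlimited link capacities and $N$ egress nodes, we obtain the factor $N+4$, and we give such a network in which no deterministic policy has a factor below $N$. The natural rule of sending each packet to the shortest wait can lose a factor exponential in $N$. Our method also gives a $(3N+1)$-competitive algorithm for the maximum flow time of indivisible jobs on $N$ related machines with eligibility constraints, which matches the known lower bound in order. The results concern achievable delay: the general policy, as given, needs computation exponential in $m$.
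\end{abstract}

\section{Introduction}

When demand exceeds capacity, queues grow under every policy. The controller can only decide where they grow, and this decision determines how long packets wait. Wu, Wu and Modiano \cite{wu} studied the problem in a fluid model of single-hop and multi-stage networks. They showed that, when link capacities permit, \emph{rate-proportional} policies minimize the average delay and the maximum ingress delay among static policies. They also gave \emph{queue-proportional} policies that approach this optimum without knowing the arrival rates. Both results assume that the rates are constant in time. Earlier work on minimizing \cite{hajek} or balancing \cite{georgiadis} the backlog assumes time-invariant rates as well.

Overload, however, is usually transient, and it moves between parts of the network. In this paper we drop all assumptions on the arrivals and allow arbitrary link capacities. We ask how close a policy that sees only the past can come to the minimum delay.

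Previous answers for arbitrary traffic either need spare capacity or apply to special systems. In adversarial queueing theory \cite{borodin}, routing policies with bounded delay are known when the load stays strictly below capacity \cite{aiello,andrews}. At full load, Awerbuch et al.\ \cite{awerbuch} and Anshelevich et al.\ \cite{anshelevich} proved that local balancing keeps single-commodity queues bounded. These are bounds on backlog, and they do not bound the delay of an individual packet. In machine scheduling, Anand et al.\ \cite{anand} gave a $2/\epsilon$-competitive algorithm for maximum flow time on $N$ unrelated machines that are faster by a factor $1+\epsilon$. They also proved an $\Omega(N)$ lower bound without extra speed. Pa et al.\ \cite{pa} proved a similar pair of results for switches. Bansal and Cloostermans \cite{bansal} obtained a constant ratio without extra speed on related machines, where every job can use every machine. To our knowledge, no earlier policy for general multi-stage networks has a delay guarantee that needs no spare capacity and is independent of the capacities.

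A small example shows the difficulty. Two egress nodes have unit rate, and a unit burst may use either one. The policy splits the burst evenly. Then traffic that can use only the first node arrives at unit rate. An offline schedule would have sent the burst to the second node, whereas the policy keeps its excess backlog for as long as this traffic lasts. There is no slack with which to repair a mistake, so the errors of infinitely many decisions must be kept from adding up. Unequal capacities make this harder, because a backlog that is negligible at a fast link causes a long delay at a slow one.

To control these errors, we give every \emph{set} of queues a backlog budget. The budget has two parts. One is a work function, which records the backlog that the past arrivals make unavoidable. The other is a fixed regularizer that makes the sum submodular, so that all budgets can be met at once. Work functions come from online computation (see \cite{kp}), and invariants over all node sets were used for stability in \cite{anshelevich}. The new ingredients are the regularizers and a weighted minimum cut function. Together they keep the budget of each link proportional to its own capacity.

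Our contributions are as follows. (i) In every acyclic single-commodity network, an online policy keeps the worst-case delay within a polynomial factor of the offline optimum (Theorem \ref{thm:main}). (ii) Over single-hop networks with unlimited link capacities and $N$ egress nodes, the best deterministic factor lies between $N$ and $N+4$ (Theorems \ref{thm:single} and \ref{thm:lower}). (iii) Equalizing waiting times can lose a factor $2^{N-4}$ in these networks (Theorem \ref{thm:greedy}). (iv) For indivisible jobs on related machines with eligibility constraints, the optimal deterministic ratio for maximum flow time is $\Theta(N)$ (Theorem \ref{thm:jobs}).

Section \ref{sec:model} gives the model and Section \ref{sec:policy} develops the policies. Section \ref{sec:limits} proves the lower bounds, and Section \ref{sec:ext} treats indivisible jobs and discusses limitations.

\section{Models, Definitions and Problem Formulation}
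\label{sec:model}

\subsection{Network Model}

We use the fluid model of \cite{wu} on an arbitrary directed acyclic graph. Buffers are unlimited and initially empty, and propagation takes no time. Packets may arrive at any node, which we then call an ingress node. The network is \emph{single-commodity}: a packet may depart through any egress node that it can reach. We assume that every node can reach one.

A \emph{station} is an egress node or a link of finite capacity. Let $\mathcal M$ be the set of stations, $m=|\mathcal M|$, and let $c_e\in(0,\infty)$ be the service rate or capacity of station $e$. Links of unlimited capacity only determine which station can follow which. We write $\Gamma(e)$ for the stations that a packet can use directly after $e$, so $\Gamma(e)=\emptyset$ exactly when $e$ is an egress node. We write $\Gamma(i)\neq\emptyset$ for the stations that a packet from ingress node $i$ can use first.

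Let $L$ be the largest number of stations on a directed path. By acyclicity there are levels $l(e)\in\{1,\dots,L\}$ with $l(e')>l(e)$ for all $e'\in\Gamma(e)$. The $L$-layer networks of \cite{wu} have at most $L$ levels, whatever their connections and capacities.

The cumulative arrivals at each ingress node form an arbitrary finite nondecreasing function of time. Jumps are allowed, and we call them \emph{bursts}. A \emph{schedule} gives each infinitesimal packet a route and nondecreasing service times along it, starting no earlier than its arrival. Station $e$ serves at most $c_e|I|$ traffic in any time interval $I$.

\subsection{Cuts and Set Functions}

For a vector $x$ and $S\subseteq\mathcal M$, we write $x(S)=\sum_{e\in S}x_e$ and $S+e=S\cup\{e\}$. The \emph{boundary} of $S$ is
\[
\partial S=\{e\in S:\ \Gamma(e)=\emptyset\ \text{ or }\ \Gamma(e)\not\subseteq S\}.
\]
If a route meets $S$, its last station in $S$ lies in $\partial S$.

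For a set function $F$ and distinct $e,e'\notin S$, let
\begin{align*}
F(e\mid S)&=F(S+e)-F(S),\\
\Delta_F(S;e,e')&=F(e'\mid S)-F(e'\mid S+e).
\end{align*}
Then $\Delta_F$ is symmetric in $e,e'$, and $F$ is submodular if and only if $\Delta_F\ge0$.

Let $\chi$ be the indicator of $S$. The indicator of $e\in\partial S$ is $\chi_e$ for an egress node and $\chi_e-\chi_e\prod_{e'\in\Gamma(e)}\chi_{e'}$ otherwise. A product of indicators is supermodular. Hence $S\mapsto c(\partial S)$ is submodular for any nonnegative capacities. Likewise, if amounts $a_i\geq 0$ arrive at the ingress nodes, the amount that must enter $S$ first,
\begin{equation}\label{eq:alpha}
\alpha(S)=\sum_{i:\ \Gamma(i)\subseteq S}a_i ,
\end{equation}
is supermodular and nondecreasing in $S$.

\subsection{Problem Formulation}

Let $D(T)$ be the largest delay (the essential supremum) among the packets that arrive in $[0,T)$. This metric bounds both the average delay and the maximum ingress delay of \cite{wu}. Let $D^*(T)$ be the infimum of $D(T)$ over all schedules. Such a schedule may know the future, use any buffer and service order, and ignore all packets that arrive from time $T$ on.

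\begin{definition}
An \emph{online policy} is a deterministic rule whose actions up to each time depend only on the network and the arrivals up to that time. It is \emph{$\rho$-competitive} if there is a constant $b$ such that $D(T)\le\rho D^*(T)+b$ whenever all arrivals occur before $T$.
\end{definition}

Our fluid policies use slots of an arbitrary length $h>0$. In the proofs we take $h$ as the time unit. The arrivals in $[t-1,t)$ form \emph{batch} $t$, with function $\alpha_t$ as in \eqref{eq:alpha}. A batch waits at the ingress nodes until it is admitted, which happens in slot $[t,t+1)$ at the earliest. Each station $e$ has a first-come-first-served queue of length $q_e$.

\section{Online Policy Design}
\label{sec:policy}

We first develop the parts that all our policies share. We then apply them to single-hop networks and to general networks.

\subsection{Backlog Budgets}

\begin{definition}
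A \emph{budget} is a nondecreasing submodular function $H$ on $\mathcal M$ with $H(\emptyset)=0$ such that $H(S+e)=H(S)$ whenever $\emptyset\ne\Gamma(e)\subseteq S$. A queue vector $q\ge0$ \emph{meets} $H$ if $q(S)\le H(S)$ for all $S$.
\end{definition}

The last condition on $H$ says that traffic about to enter $S$ is already charged to $S$. It lets us keep every backlogged station busy, which is what turns a bound on queues into a bound on delay.

\begin{lemma}\label{lem:forward}
Let $H$ be a budget. Suppose that the queues $q$ and a batch with function $\alpha$ satisfy
\begin{equation}\label{eq:cutcond}
q(S)+\alpha(S)-c(\partial S)\le H(S)\quad\text{for all }S .
\end{equation}
Then there are constant link rates for one slot that admit the batch and lead to queues $q'$ that meet $H$. Moreover, every station with $q'_e>0$ serves at rate $c_e$ throughout the slot.
\end{lemma}

\begin{proof}
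Frank's separation theorem \cite{frank} states that if $P$ is supermodular, $H$ is submodular, $P\le H$ and $P(\emptyset)=H(\emptyset)=0$, then some vector $x$ has $P(S)\le x(S)\le H(S)$ for all $S$. Apply it with $P$ equal to the left side of \eqref{eq:cutcond}. Since $H$ is nondecreasing, we may replace $x$ by its positive part.

Build a flow network with a source, a sink, the ingress nodes, and nodes $e^-,e^+$ for each station. The source has arcs of capacity $a_i$ to $i$ and $q_e$ to $e^-$. Node $e^-$ has arcs of capacity $c_e$ to $e^+$ and $x_e$ to the sink. Arcs of infinite capacity go from $i$ to $e^-$ for $e\in\Gamma(i)$, from $e^+$ to $e'^-$ for $e'\in\Gamma(e)$, and from $e^+$ to the sink for each egress node $e$.

Consider a finite cut, and let $S$ be the set of $e$ with $e^-$ on the source side. The capacity of the cut is at least
\[
q(\mathcal M)-q(S)+\sum\nolimits_i a_i-\alpha(S)+c(\partial S)+x(S),
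\]
which is at least $q(\mathcal M)+\sum_ia_i$. So some flow saturates all source arcs. It specifies amounts $y_e\le c_e$ to be served, their routing, and remaining queues $0\le q'\le x$. We send these amounts at constant rates. The queues then move linearly from $q$ to $q'$ and stay nonnegative.

The set of such plans whose remaining queues meet $H$ is thus nonempty and compact. Choose one that maximizes $\sum_e y_e$, and suppose that $q'_e>0$ and $y_e<c_e$. If $e$ is an egress node, we can serve slightly more, a contradiction. Otherwise, call $S$ tight if $q'(S)=H(S)$. By submodularity, unions of tight sets are tight. Let $R$ be the union of all tight sets that avoid $e$. If $\Gamma(e)\subseteq R$, then
\[
q'(R+e)>q'(R)=H(R)=H(R+e),
\]
which is impossible. So some $e'\in\Gamma(e)$ lies outside $R$, and no tight set contains $e'$ but not $e$. Moving a small amount from $e$ to the queue of $e'$ therefore keeps $H$ met and increases $y_e$. This is again a contradiction.
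\end{proof}

Suppose that every slot is run as in Lemma \ref{lem:forward}. In each slot, a station either ends with an empty queue or serves $c_e$. This gives the following fact.

\smallskip
\noindent\textbf{Delay rule:} A packet that is queued at $e$ at the end of a slot, when $q_e\le Bc_e$, leaves $e$ within $\lceil B\rceil$ more slots.
\smallskip

It remains to produce budgets that satisfy \eqref{eq:cutcond} in every slot and have small values $H(\{e\})/c_e$. We measure them against a fixed budget $\nu$, which we call the \emph{gauge}.

\begin{definition}
A set function $F$ is \emph{$\beta$-Lipschitz} if $F(\emptyset)=0$ and
\[
0\le F(S')-F(S)\le\beta\big(\nu(S')-\nu(S)\big)\quad\text{for }S\subseteq S'.
\]
A \emph{$\kappa$-regularizer} is a $(\kappa-1)$-Lipschitz function $G$ with
\begin{equation}\label{eq:reg}
\Delta_G(S;e,e')\ge\min\{\nu(e'\mid S+e),\ \nu(e\mid S+e')\}
\end{equation}
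for all $S$ and all distinct $e,e'\notin S$.
\end{definition}

\begin{lemma}\label{lem:budget}
If $W$ is $\beta$-Lipschitz and $G$ is a $\kappa$-regularizer, then $H=W+\beta G$ is a budget with $H(\{e\})\le\kappa\beta\,\nu(\{e\})$.
\end{lemma}

\begin{proof}
We have $\Delta_W(S;e,e')\ge-W(e'\mid S+e)\ge-\beta\nu(e'\mid S+e)$, and the same holds with $e,e'$ exchanged. So $\Delta_H\ge0$ by \eqref{eq:reg}. The other properties hold because $H$ is $\kappa\beta$-Lipschitz and $\nu$ is a budget.
\end{proof}

For a set function $F$ with $F(\emptyset)=0$, define its \emph{envelope}
\[
(\env_\beta F)(S)=\max_{U\subseteq\mathcal M}\big\{F(U)-\beta\big(\nu(S\cup U)-\nu(S)\big)\big\}.
\]

\begin{lemma}\label{lem:env}
We have $\env_\beta F\ge F$. If $(\env_\beta F)(\emptyset)=0$, then $\env_\beta F$ is $\beta$-Lipschitz. If some $\beta$-Lipschitz $Z$ satisfies $Z\ge F$, then $\env_\beta F\le Z$, and so $(\env_\beta F)(\emptyset)=0$.
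\end{lemma}

\begin{proof}
Taking $U=S$ gives the first claim. When $S$ grows to $S'$, the quantity $\nu(S\cup U)-\nu(S)$ cannot increase, by submodularity. By monotonicity, it decreases by at most $\nu(S')-\nu(S)$. This gives the second claim. For the third, note that $F(U)\le Z(S\cup U)\le Z(S)+\beta(\nu(S\cup U)-\nu(S))$.
\end{proof}

Our policies store a number $\beta$ and a $\beta$-Lipschitz \emph{work function} $W$. They start with $\beta=1$ and $W=0$, and they keep the queues meeting $W+\beta G$.

\smallskip
\noindent\textbf{Basic step:} For the next batch $t$, compute
\[
W^+=\env_\beta\big(W+\alpha_t-c(\partial\,\cdot)\big).
\]
If $W^+(\emptyset)=0$, the test \emph{succeeds}. Replace $W$ by $W^+$ and run one slot by Lemma \ref{lem:forward} with $H=W^++\beta G$. Otherwise the test \emph{fails}. Increase $\beta$, reset $W$ to $0$, and test the same batch again.
\smallskip

After a success, $H$ is a budget by Lemmas \ref{lem:budget} and \ref{lem:env}. Condition \eqref{eq:cutcond} holds because $q(S)\le W(S)+\beta G(S)$ and $W^+\ge W+\alpha_t-c(\partial\,\cdot)$. The two policies below differ in how they keep the budget met after a failure.

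To bound $\beta$, we call $Z_0,\dots,Z_T$ a \emph{$\beta^*$-witness} if all $Z_t$ are $\beta^*$-Lipschitz and
\begin{equation}\label{eq:witness}
Z_t(S)\ge Z_{t-1}(S)+\alpha_t(S)-c(\partial S)
\end{equation}
for all $S$ and $1\le t\le T$.

\begin{lemma}\label{lem:witness}
If a $\beta^*$-witness exists, then no test of a batch $t\le T$ fails with $\beta\ge\beta^*$.
\end{lemma}

\begin{proof}
Fix a value $\beta\ge\beta^*$. If it is first used for batch $t$, then $W=0\le Z_{t-1}$ at that moment. Whenever $W\le Z_{t-1}$, \eqref{eq:witness} and Lemma \ref{lem:env} show that the test succeeds and that $W^+\le Z_t$. The claim follows by induction.
\end{proof}

Witnesses come from offline schedules. Fix any $d>D^*(T)$ and a schedule with $D(T)\le d$. For $0\le t\le T$, let $Y_t(S)$ be the amount of traffic that arrives before time $t$ and is served at some station of $S$ at time $t$ or later.

\begin{lemma}\label{lem:offline}
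The functions $Y_t$ satisfy \eqref{eq:witness} and $Y_t(\emptyset)=0$. For $U\subseteq V$,
\begin{equation}\label{eq:Y}
0\le Y_t(V)-Y_t(U)\le d\;c(\partial V\setminus\partial U).
\end{equation}
\end{lemma}

\begin{proof}
Take a packet that is counted in $Y_{t-1}(S)$ or in $\alpha_t(S)$, but not in $Y_t(S)$. It is served at its last station in $S$ during $[t-1,t)$, and this station lies in $\partial S$. This proves \eqref{eq:witness}.

Now take a packet that is counted in $Y_t(V)$ but not in $Y_t(U)$. It is served at its last station in $V$ during $[t,t+d]$, and this station lies in $\partial V\setminus U$. This proves the upper bound in \eqref{eq:Y}. The remaining claims are immediate.
\end{proof}

\subsection{Single-Hop Networks}

Consider any bipartite network with unlimited link capacities and $N$ egress nodes of rates $\mu_1,\dots,\mu_N$. The stations are the egress nodes, and $\partial S=S$.

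\begin{theorem}\label{thm:single}
In every such network with $N\ge2$, and for every $h>0$, there is an online policy such that, for all arrivals and all multiples $T$ of $h$,
\[
D(T)\le(N+4)\max\{D^*(T),h\}+3h .
\]
\end{theorem}

\begin{proof}
Take $\nu(S)=\mu(S)$ and
\begin{equation}\label{eq:G1}
G(S)=(N-1)\mu(S)-\sum_{\{j,k\}\subseteq S,\ j\ne k}\min\{\mu_j,\mu_k\}.
\end{equation}
Then $0\le G(j\mid S)\le(N-1)\mu_j$ and $\Delta_G(S;j,k)=\min\{\mu_j,\mu_k\}$. So $G$ is an $N$-regularizer. Bounding each minimum by an average also gives $G(S)\ge\frac{N-1}{2}\mu(S)$.

On a failure, multiply $\beta$ by $1+\eta$, where $\eta=2/(N-1)$, and repeat the test at once. The queues still meet the budget, because
\[
(1+\eta)\beta G\ge\beta G+\beta\mu\ge\beta G+W.
\]

By Lemma \ref{lem:offline}, $(Y_t)$ is a $d$-witness for every $d>D^*(T)$. By Lemma \ref{lem:witness}, each batch $t\le T$ is therefore admitted in slot $[t,t+1)$ with $\beta\le(1+\eta)\max\{D^*(T),1\}$. At the end of that slot, $q_j\le N\beta\mu_j$ for all $j$. By the delay rule, the packets of the batch have delay at most $2+\lceil N\beta\rceil$. Finally, $N(1+\eta)=N+2+\frac{2}{N-1}\le N+4$.
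\end{proof}

The minimum in \eqref{eq:G1} charges the uncertainty between two nodes at the scale of the slower one. This is why the rates do not appear in the factor.

\subsection{General Multi-Stage Networks}

We now state the main result.

\begin{theorem}\label{thm:main}
In every acyclic single-commodity network with $m$ stations and $L$ levels, and for every $h>0$, there is an online policy such that, for all arrivals and all multiples $T$ of $h$,
\[
D(T)\le 48\,L^2m^3\log_2(4m)\,\max\{D^*(T),h\}+2h .
\]
\end{theorem}

The policy does not know $T$. The bound holds for all these horizons at once, whatever arrives after them.

The main issue is the choice of gauge. The obvious candidate is the minimum cut function $\min_{U\supseteq S}c(\partial U)$, but it ignores the storage between two cuts of nearly equal capacity. For example, let links of capacities $1$ and $2\epsilon$ feed an egress node of rate $1+\epsilon$. If $S$ consists of the two links, then adding the egress node does not change the minimum cut value. Yet that node can hold a backlog of order $1$, which the slow link builds up over a time of order $1/\epsilon$.

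We separate such cuts by making downstream capacity slightly more expensive. For $0\le\tau\le1/L$, let
\[
c_e^\tau=c_e\exp\big(\tau\,l(e)\big),\qquad f_\tau(S)=\min_{U\supseteq S}c^\tau(\partial U).
\]
Let $U_\tau(S)$ be the largest minimizer, and take $\nu=f_{1/L}$ as the gauge.

\begin{lemma}\label{lem:tilt}
The sets $U_\tau(S)$ are well defined and have the following properties.
\begin{itemize}
\item[(a)] $U_\tau(\emptyset)=\emptyset$, and $U_\tau(S)$ is nondecreasing in $S$. The function $\nu$ is a budget with $\nu(\{e\})\le3c_e$.
\item[(b)] $c(\partial U_\tau(S))\le c(\partial S)$.
\item[(c)] For $S\subseteq S'$,
\[
\int_0^{1/L}c\big(\partial U_\tau(S')\setminus\partial U_\tau(S)\big)\,d\tau\le\nu(S')-\nu(S).
\]
\end{itemize}
\end{lemma}

Part (b) says that replacing $S$ by $U_\tau(S)$ never increases the true capacity of the cut. Part (c) says that, on average over $\tau$, the cut changes only as much as the gauge does.

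\begin{lemma}\label{lem:reg}
The gauge $\nu=f_{1/L}$ has a $\kappa$-regularizer for some integer $\kappa\le4m^3\log_2(4m)$.
\end{lemma}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the gauge $\nu$ and the regularizer $G$ of Lemma \ref{lem:reg}. By Lemmas \ref{lem:budget} and \ref{lem:tilt}(a), every slot ends with $q_e\le3\kappa\beta c_e$. By the delay rule, a packet inside the network departs within $3L\kappa\beta$ slots, provided that $\beta$ does not change meanwhile.

On a failure, the policy first \emph{drains} the network. It keeps the old budget and runs $3L\kappa\beta$ slots by Lemma \ref{lem:forward} with $\alpha=0$. Condition \eqref{eq:cutcond} holds in these slots, and the network is empty afterwards. The policy then doubles $\beta$, resets $W$, and tests the batch again. Batches are admitted in order, one in each slot that is not used for draining.

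To bound $\beta$, fix $d>D^*(T)$ and define
\[
Z_t(S)=L\int_0^{1/L}Y_t\big(U_\tau(S)\big)\,d\tau .
\]
By Lemma \ref{lem:offline} and Lemma \ref{lem:tilt}(a) and (c), $Z_t$ is $Ld$-Lipschitz. For $U=U_\tau(S)\supseteq S$, Lemma \ref{lem:offline} and Lemma \ref{lem:tilt}(b) give
\[
Y_t(U)-Y_{t-1}(U)\ge\alpha_t(U)-c(\partial U)\ge\alpha_t(S)-c(\partial S).
\]
Averaging over $\tau$ shows that $(Z_t)$ is an $Ld$-witness. By Lemma \ref{lem:witness}, every batch $t\le T$ is admitted with
\[
\beta\le2L\max\{D^*(T),1\}.
\]

Consider a batch admitted with the value $\beta$. All earlier drains together took at most
\[
3L\kappa(1+2+\dots+\beta/2)\le3L\kappa\beta
\]
slots. So each packet of the batch enters the network within $2+3L\kappa\beta$ time units of its arrival. It departs within $3L\kappa\beta$ more slots, since $\beta$ changes only when the network is empty. Its delay is therefore at most
\[
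2+6L\kappa\beta\le2+12L^2\kappa\max\{D^*(T),1\}. \qedhere
\]
\end{proof}

\section{Performance Limits}
\label{sec:limits}

All lower bounds use the following single-hop network $\mathcal B_N$ with unlimited link capacities. It has $N$ egress nodes. Each egress node has a \emph{dedicated} ingress node connected only to it. Each pair of egress nodes has a \emph{shared} ingress node connected to both.

\subsection{Arbitrary Online Policies}

The next theorem sharpens, in the fluid model, the $\Omega(N)$ bound of \cite{anand}. It shows that the factor in Theorem \ref{thm:single} is optimal up to an additive $4$. It also shows that the factor in Theorem \ref{thm:main} cannot be made smaller than $m$.

\begin{theorem}\label{thm:lower}
In $\mathcal B_N$ with unit service rates, no online policy is $\rho$-competitive for any $\rho<N$.
\end{theorem}

\begin{proof}
Suppose that such a policy exists. Choose the time unit so large that the policy has delay at most some $C<N$ on every finite input with $D^*\le1$. Fix $\epsilon\in(0,1)$ with $(N-1)(1-\epsilon)+1>C$. Let $x_j$ be the amount of dedicated traffic for node $j$ that the policy has not yet served.

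All dedicated ingress nodes receive traffic at rate $1$, except for the pauses below. A \emph{round} on a pair $\{j,k\}$ starts with a unit burst at their shared ingress node. After $N$ time units, the dedicated traffic of one of the two nodes pauses for one time unit. We pause the node that has the smaller value of $x$ at that moment.

An offline schedule sends the burst to the node that will pause. It has delay at most $1$ and is empty at the end of the round. Hence the policy clears the burst before the pause, and $x_j\le C$ at all times.

Suppose that at the start of the round, $\{x_j,x_k\}=\{u,v\}$ with $0\le u-v\le1-\epsilon$. Just before the pause, the two values sum to at least $u+v+1$. So the larger one, $M$, is at least $u+\epsilon/2$. After the pause, the two values are at least $M$ and $(u+v-M)^+$. No other $x_i$ has decreased.

The function $\varphi(s)=s^2+((u+v-s)^+)^2$ has $\varphi(u)=u^2+v^2$ and $\varphi'(s)\ge2(s-u)$ for $s\ge u$. Thus the round increases $\sum_ix_i^2$ by at least $\epsilon^2/4$.

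Since $\sum_ix_i^2\le NC^2$, only finitely many such rounds are possible. When none is left, any two values differ by more than $1-\epsilon$, so some $x_j\ge(N-1)(1-\epsilon)$. Now inject a unit burst at the dedicated ingress node of $j$ and stop all arrivals. We still have $D^*\le1$, but node $j$ needs more than $C$ time units to clear its traffic. This is a contradiction.
\end{proof}

\subsection{Equalizing Waiting Times}

Under a rate-proportional policy, packets that arrive at the same time have the same delay. The natural way to pursue this under changing arrivals is the \emph{least-wait} policy. It sends each packet to a connected egress node with the smallest $q_j/\mu_j$, where packets are served in order. With full connectivity and constant rates, it gives the minimum delays found in \cite{wu}. In general it is exponentially worse than the policy of Theorem \ref{thm:single}.

\begin{theorem}\label{thm:greedy}
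In $\mathcal B_N$ with $N\ge4$ and $\mu_j=2^{Nj}$, the least-wait policy is not $2^{N-4}$-competitive.
\end{theorem}

The proof is in the appendix. It uses a slow node as a shuttle that carries backlog between two fast nodes in the wrong direction. Each additional shuttle nearly doubles the gap that can be created.

\subsection{Average Delay}

Worst-case delay cannot be replaced by average delay in our theorems. The following argument is a fluid version of that of Garg and Kumar \cite{gargkumar}.

\begin{proposition}
In $\mathcal B_3$ with unit service rates, no online policy has a finite competitive ratio for average delay.
\end{proposition}

\begin{proof}
At time $0$, inject unit bursts for the pairs $\{1,2\}$ and $\{2,3\}$. During $[0,1]$, give nodes $1$ and $3$ dedicated traffic at rate $1$. By time $1$, node $2$ has served at most half of one of the bursts, say that of $\{1,2\}$. During $[1,T)$, give nodes $1$ and $2$ dedicated traffic at rate $1$, and inject nothing else.

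The policy holds a backlog of at least $1/2$ throughout $[1,T)$, so its total delay is at least $(T-1)/2$. An offline schedule serves the first burst at node $2$ during $[0,1]$ and the second at node $3$ during $[1,2]$. Its total delay is $2$. Let $T$ grow, and enlarge the time unit to absorb any additive constant.
\end{proof}

\section{Extensions and Discussions}
\label{sec:ext}

\subsection{Indivisible Jobs}

The single-hop result does not depend on traffic being divisible. Consider $N\ge2$ machines with speeds $\mu_j$. Jobs are released online. Each has a size $p>0$ and a nonempty set of eligible machines, both revealed on release, and takes time $p/\mu_j$ on machine $j$. Its flow time is the time from release to completion. The benchmark is the smallest maximum flow time among schedules that run each job on one machine, with preemption allowed.

\begin{theorem}\label{thm:jobs}
There is a deterministic online algorithm whose maximum flow time is at most $3N+1$ times the benchmark. It assigns each job on release, never preempts, and uses no extra speed.
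\end{theorem}

The proof is in the appendix. The $\Omega(N)$ lower bound of \cite{anand} uses only identical machines with eligibility sets. So the optimal deterministic ratio for this problem is $\Theta(N)$.

\subsection{Limitations}

The policies are centralized and store one number for each set of stations. As given, they need time exponential in $m$ per slot. Theorem \ref{thm:main} is a worst-case guarantee, and we do not claim that its policy attains the exact optimum when rates are constant. For general networks, a polynomial gap remains between the lower bound $m$ and the upper bound $O(L^2m^3\log m)$. Acyclicity is used in Lemma \ref{lem:tilt} and in summing the delays along a route.

\section{Conclusion and Future Work}

We showed that in acyclic single-commodity networks, not knowing the future arrivals costs at most a polynomial factor in worst-case delay. This holds for all capacities and all patterns of overload, without spare capacity. For single-hop networks with unlimited link capacities, we determined the worst-case factor to within an additive $4$. Open questions include the exact order of the factor in multi-stage networks, networks with directed cycles, and an efficient or distributed policy with a comparable guarantee.

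\appendix

\subsection{Proof of Lemma \ref{lem:tilt}}

\emph{Part (a).} Let $U$ and $V$ be minimizers for $S$ and $S'$. Submodularity of the cut capacity gives
\begin{equation}\label{eq:uncross}
f_\tau(S)+f_\tau(S')\ge c^\tau(\partial(U\cup V))+c^\tau(\partial(U\cap V)).
\end{equation}
So $f_\tau$ is submodular, and it is clearly nondecreasing. If $S\subseteq S'$, the last term of \eqref{eq:uncross} is at least $f_\tau(S)$, so $U\cup V$ is a minimizer for $S'$. Hence largest minimizers exist and are nondecreasing in $S$.

A station of highest level in a nonempty set lies on its boundary. So $U_\tau(\emptyset)=\emptyset$ and $f_\tau(\emptyset)=0$. If $\emptyset\ne\Gamma(e)\subseteq S\subseteq U$, then $\partial(U+e)\subseteq\partial U$, and so $f_\tau(S+e)=f_\tau(S)$. Finally, $\nu(\{e\})\le c_e\exp(1)\le3c_e$.

For the other two parts we splice two sets at a level. Write $X_{>k}=\{e\in X:l(e)>k\}$, and similarly for the other comparisons. Given $U\subseteq V$ and $1\le k\le L$, let $X=U\cup V_{>k}$. This set contains $U$ and agrees with $V$ above level $k$. Successors have higher levels, so
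\begin{equation}\label{eq:splice}
\partial X\subseteq(\partial U)_{<k}\ \cup\ (\partial U\cap\partial V)_{=k}\ \cup\ (\partial V)_{>k}.
\end{equation}

\emph{Part (b).} Take $U=S$ and $V=U_\tau(S)$. Since $X\supseteq S$, we have $c^\tau(\partial V)\le c^\tau(\partial X)$. With \eqref{eq:splice}, this gives
\[
c^\tau\big((\partial V)_{\le k}\big)\le c^\tau\big((\partial S)_{\le k}\big),\qquad k=1,\dots,L.
\]
For $k<L$, multiply the $k$th inequality by $\exp(-\tau k)-\exp(-\tau(k+1))\ge0$. Multiply the last one by $\exp(-\tau L)$. In the sum, a station of level $l$ gets the total weight $\exp(-\tau l)$. So the sum reads $c(\partial V)\le c(\partial S)$.

\emph{Part (c).} Take $U=U_\tau(S)$ and $V=U_\tau(S')$. Now $c^\tau(\partial U)\le c^\tau(\partial X)$. Using \eqref{eq:splice} and cancelling the common stations, we obtain
\[
c^\tau\big((\partial U\setminus\partial V)_{\ge k}\big)\le c^\tau\big((\partial V\setminus\partial U)_{>k}\big).
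\]
Summing over $k=1,\dots,L$ gives
\[
\sum_{e\in\partial U\setminus\partial V}l(e)c_e^\tau\le\sum_{e\in\partial V\setminus\partial U}(l(e)-1)c_e^\tau .
\]
Since $c^\tau\ge c$, it follows that
\begin{equation}\label{eq:deriv}
\sum_{e\in\partial V}l(e)c_e^\tau-\sum_{e\in\partial U}l(e)c_e^\tau\ge c(\partial V\setminus\partial U).
\end{equation}

As functions of $\tau$, both $f_\tau(S)$ and $f_\tau(S')$ are minima of finitely many analytic functions. They are therefore continuous, and $U$ and $V$ are constant between finitely many breakpoints. Between breakpoints, the left side of \eqref{eq:deriv} is the derivative of $f_\tau(S')-f_\tau(S)$. Integrating over $[0,1/L]$ and using $f_0(S')\ge f_0(S)$ proves (c). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:reg}}

For $m=1$ take $G=0$ and $\kappa=1$. Assume $m\ge2$ and put $K=\binom m2$. We build one function for each scale at which $\nu$ has a marginal value, and then count the scales.

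\emph{One scale.} For $s>0$, define
\[
G_s(S)=\min_{U\supseteq S}\Big\{K\nu(U)-s\binom{|U|}{2}\Big\}.
\]
This function is nondecreasing. Let $S\subseteq S'$, and let $U$ be a minimizer for $S$. Using $U\cup S'$ as a candidate for $S'$ gives
\begin{align}
G_s(S')-G_s(S)&\le K\big(\nu(U\cup S')-\nu(U)\big)\nonumber\\
&\le K\big(\nu(S')-\nu(S)\big).\label{eq:GsLip}
\end{align}

Now let $A$ and $B$ be minimizers for $S+e$ and $S+e'$. Then $A\cup B$ is a candidate for $S+e+e'$, and $A\cap B$ is a candidate for $S$. We also have the identity
\[
\tbinom{|A\cup B|}{2}+\tbinom{|A\cap B|}{2}-\tbinom{|A|}{2}-\tbinom{|B|}{2}=|A\setminus B|\,|B\setminus A| .
\]
With the submodularity of $\nu$, this yields
\begin{equation}\label{eq:Gsdef}
\Delta_{G_s}(S;e,e')\ge s\,|A\setminus B|\,|B\setminus A|\ge0 .
\end{equation}

Let $\delta$ be the right side of \eqref{eq:reg}, and suppose that $\delta>s$. Comparing $A$ with the candidate $S+e$ shows that $K(\nu(A)-\nu(S+e))\le sK$. Since $\nu(e'\mid S+e)>s$, we must have $e'\notin A$. In the same way, $e\notin B$. Therefore \eqref{eq:Gsdef} gives
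\begin{equation}\label{eq:Gsgap}
\Delta_{G_s}(S;e,e')\ge s\quad\text{whenever }\delta>s.
\end{equation}

\emph{All scales.} Let $\Sigma$ be the set of numbers $s=2^j$, $j\in\mathbb Z$, such that some marginal value $\nu(e\mid S)$ lies in $(s,2s]$. Define
\[
G(S)=2\sum_{s\in\Sigma}\big(G_s(S)-G_s(\emptyset)\big).
\]
If $\delta>0$, then $s<\delta\le2s$ for some $s\in\Sigma$, so \eqref{eq:Gsdef} and \eqref{eq:Gsgap} give $\Delta_G\ge2s\ge\delta$. If $\delta=0$, then \eqref{eq:Gsdef} suffices. By \eqref{eq:GsLip}, $G$ is a $\kappa$-regularizer with
\[
\kappa=1+m(m-1)|\Sigma|.
\]

\emph{Counting the scales.} The bound we need is due to Goemans (see \cite{radzik}), and we include a short proof. Every marginal value of $\nu$ is a difference of two cut capacities. It is thus a combination of the $m$ numbers $c_e^{1/L}$ with coefficients in $\{-1,0,1\}$.

List $\Sigma$ in decreasing order, keep every second element, and choose a marginal value for each element kept. This gives $k=\lceil|\Sigma|/2\rceil$ positive numbers, each more than twice the next. Their $2^k$ subset sums are distinct. Each sum is a combination of the $c_e^{1/L}$ with integer coefficients in $[-k,k]$. Hence $2^k\le(2k+1)^m$.

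The convex function $y\mapsto y-m\log_2(2y+1)$ vanishes at $0$. It is positive at $y_0=2m\log_2(4m)$, because $2y_0+1<16m^2$, and so it is positive beyond $y_0$. Therefore $k<y_0$ and $|\Sigma|\le4m\log_2(4m)$. This gives $\kappa\le4m^3\log_2(4m)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:greedy}}

The least-wait policy commutes with a common scaling of time and traffic. So it suffices to find an input with $D^*\le1$ on which its delay exceeds $C=2^{N-4}$. Suppose that there is none. Then the waits $w_j=q_j/\mu_j$ never exceed $C$ on any input with $D^*\le1$.

By default, every node $j$ receives dedicated traffic at rate $\mu_j$, which keeps all waits constant. A \emph{move} $(u,v)$ has three phases.
\begin{enumerate}
\item Replace the dedicated traffic of $u$ and $v$ by shared traffic of rate $\mu_u+\mu_v$ until $w_u=w_v$. This takes finite time and preserves $\mu_uw_u+\mu_vw_v$.
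\item Inject a shared burst of size $\mu_u$. It raises both waits equally.
\item Pause the dedicated traffic of $u$ for one time unit.
\end{enumerate}
An offline schedule sends the burst to $u$. It has delay at most $1$ and is empty after the move.

The effect of the move on the waits is as follows. It first sets $w_v-w_u=1$ while preserving $\mu_uw_u+\mu_vw_v$, and then replaces $w_u$ by its positive part. Let $z$ follow the same moves from $0$, but without taking positive parts. Each move is a nondecreasing map, so $z\le w$ and all $z_j\le C$. Replacing every move $(u,v)$ by $(v,u)$ turns $z$ into $-z$. Hence every reachable $z$ satisfies $|z_j|\le C$ for all $j$.

Put $g_k=2^{k-1}+\frac12$, so that $g_0=1$ and $g_k=2g_{k-1}-\frac12$. We claim the following for $0\le k\le N-2$ and distinct $u,v>k$. From any reachable $z$, finitely many moves among the nodes $\{1,\dots,k,u,v\}$ achieve $z_v-z_u\ge g_k$.

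For $k=0$, one move suffices. For $k\ge1$, we use the claim for $k-1$ to alternate two stages.
\begin{itemize}
\item Stage A uses $\{1,\dots,k,u\}$ to reach $z_k-z_u\ge g_{k-1}$.
\item Stage B uses $\{1,\dots,k,v\}$ to reach $z_v-z_k\ge g_{k-1}$.
\end{itemize}
Stage B leaves $z_u$ unchanged. If it ends with $z_v-z_u<g_k$, then $z_k$ fell by more than $1/2$ during the stage. Moves preserve $\sum_j\mu_jz_j$, so $\mu_vz_v$ rose by at least
\[
\frac{\mu_k}{2}-2C\sum_{j<k}\mu_j\ge\frac{\mu_k}{2}-2C\cdot2^{1-N}\mu_k=\frac{\mu_k}{4}.
\]
Stage A leaves $z_v$ unchanged, and $z_v\le C$. So this can happen only finitely often, which proves the claim.

Taking $k=N-2$ gives a reachable $z$ with $z_N-z_{N-1}>2^{N-3}=2C$. This is a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:jobs}}

Let $q_j$ be the unfinished work assigned to machine $j$, which serves its jobs in order. We use $\nu=\mu$ and the function $G$ of \eqref{eq:G1}. The algorithm keeps $q$ meeting $H=W+3\beta G$, where $W$ is $\beta$-Lipschitz. Initially $W=0$, and $\beta$ is the shortest processing time of the first job. Jobs are handled one at a time.

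\emph{Between releases.} When a time $\theta$ has passed, replace $W$ by $\env_\beta(W-\theta\mu)$. This function is $\beta$-Lipschitz by Lemma \ref{lem:env} with $Z=W$. The new queues satisfy
\[
q'(S)=\max_{U\subseteq S}\{q(U)-\theta\mu(U)\}.
\]
The new $H$ is nondecreasing and is at least the old $H$ minus $\theta\mu$. So $q'$ meets it.

\emph{At a release.} For a job of size $p$, let $E$ be the set of its eligible machines with $p\le\beta\mu_j$. If $E\ne\emptyset$, compute the envelope $W^+$ of $S\mapsto W(S)+p\,\mathbf 1\{E\subseteq S\}$. The test fails if $E=\emptyset$ or $W^+(\emptyset)>0$. In that case, multiply $\beta$ by $1+\eta$ with $\eta=\frac{2}{3(N-1)}$, reset $W$ to $0$, and repeat. The budget stays met, since $3\eta\beta G\ge\beta\mu\ge W$.

After a success, let
\[
\sigma(S)=W^+(S)+3\beta G(S)-q(S).
\]
Then $\sigma\ge0$, and $\sigma(S)\ge p$ whenever $E\subseteq S$. We claim that some $j\in E$ has $\sigma(S)\ge p$ for all $S\ni j$.

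Suppose not. Among the sets with $\sigma(S)<p$, choose $S$ such that $S\cap E$ is maximal under inclusion. There is a machine $j\in E\setminus S$, and there is a set $R\ni j$ with $\sigma(R)<p$. By maximality, some $k\in S\cap E$ lies outside $R$. The function $W^++\beta G$ is submodular by Lemma \ref{lem:budget}. By \eqref{eq:G1},
\[
G(S)+G(R)-G(S\cup R)-G(S\cap R)\ge\min\{\mu_j,\mu_k\}\ge p/\beta .
\]
Therefore $\sigma(S)+\sigma(R)\ge\sigma(S\cup R)+\sigma(S\cap R)+2p\ge2p$, a contradiction.

Assign the job to the machine $j$ of the claim, and replace $W$ by $W^+$. The queues then meet the new $H$. The flow time of the job is at most $H(\{j\})/\mu_j\le(3N-2)\beta$.

\emph{Bounding $\beta$.} Take a benchmark schedule with maximum flow time $d$. Let $Y(S)$ be its unfinished work on the machines of $S$, counting only the jobs handled so far. Then $Y$ is $d$-Lipschitz, and it falls by at most $\theta\mu(S)$ in time $\theta$. If $\beta\ge d$, the machine on which this schedule runs a new job lies in $E$. So the job raises $Y(S)$ by at least $p\,\mathbf 1\{E\subseteq S\}$.

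As in Lemma \ref{lem:witness}, it follows by induction that $W\le Y$ and that no test fails once $\beta\ge d$. The initial value of $\beta$ is at most $d$, so always $\beta\le(1+\eta)d$. The ratio is therefore at most
\[
(3N-2)(1+\eta)=3N+\frac{2}{3(N-1)}\le3N+1 .
\]
\hfill$\square$

\end{document}
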